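# Waiting time for exact controllability to the ground state solution of one-dimensional parabolic equations via bilinear control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation
$$u_t-u_{xx}+q(x)u+p(t)\mu(x)u=0$$
on $(0,1)$, with Dirichlet conditions, a smooth potential $q$, and a scalar control $p$ of unrestricted size. Let $\varphi_1$ be the ground state. We assume a standard lower bound on the Fourier coefficients of $\mu\varphi_1$, under which a ball of radius $e^{-C/T}$ about $\varphi_1$ is known to be controllable to the ground state solution in small time $T$.

Suppose in addition that $\mu$ changes sign, or that $\mu$ is smooth and strictly monotone, with $q$ and $\mu'^2$ smooth functions of $\mu$, the latter having negative second derivative. We prove that the radius is then optimal, up to the value of $C$. Moreover, a state lying between two positive multiples of $\varphi_1$ is controllable in arbitrarily small time if and only if it equals $e^{a\mu-K\mu'^2}\varphi_1$ with $a\in\mathbb R$, $K\ge0$. In contrast, and without the additional assumption, the states controllable in arbitrarily small time form a dense $G_\delta$ subset of $L^2(0,1)$.

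## 1. Introduction

Let $X=L^2(0,1;\mathbb R)$. We are concerned with the control system
$$u'(t)+Au(t)+p(t)\mu u(t)=0,\qquad u(0)=u_0, \tag{1}$$
where $A=-\partial_x^2+q$, $D(A)=H^2\cap H^1_0(0,1)$, $q\in C^\infty([0,1])$, and $p\in L^2_{loc}([0,\infty))$ is real valued. The solution is denoted by $u(t;p,u_0)$. Let $\lambda_k$ and $\varphi_k$, $k\ge1$, be the eigenvalues and normalized eigenfunctions of $A$, with $\varphi_1>0$, and let $\psi_1(t)=e^{-\lambda_1t}\varphi_1$ be the ground state solution. Our standing hypothesis is
$$\mu\in C^2([0,1]),\qquad \inf_{k\ge1}k^3|\langle\mu\varphi_1,\varphi_k\rangle|>0. \tag{2}$$

Alabau-Boussouira, Cannarsa and Urbani [1] proved, in an abstract framework, that every state within distance $e^{-C/T}$ of $\varphi_1$ can be steered to $\psi_1$ in time $T$, for small $T$. They deduced controllability from a strip and from a cone of opening $R$, in a time $T_R$ that includes a period of free decay. All their controls are small, whereas (1) admits arbitrarily large controls, which may act on the whole interval. We ask whether the shrinking of the ball and the need to wait belong to the equation or only to the method. Which states really have to wait, and for how long?

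We define the *waiting time*
$$\tau(u_0)=\inf\{T>0:\ u(T;p,u_0)=\psi_1(T)\text{ for some }p\in L^2(0,T)\}\in[0,\infty].$$
We write $\tau_*(u_0)\le\tau(u_0)$ for the same infimum with the weaker requirement $u(T;p,u_0)\in\mathbb R\varphi_1$. Finally, $R_T^*$ is the radius of the largest open ball about $\varphi_1$ all of whose points can be steered to $\psi_1$ in time $T$.

We treat two classes of profiles.

**(S)** $\mu$ takes both positive and negative values.

**(C)** $\mu\in C^\infty([0,1])$, $\mu'\ne0$ in $(0,1)$, and $\mu'^2=F(\mu)$, $q=Q(\mu)$, where $F,Q$ are smooth on the closed interval $\mu([0,1])$ and $F''<0$ there.

If $\mu$ is smooth and $\mu'$ does not vanish on $[0,1]$, condition (C) simply means that $\mu'\mu'''<0$.

**Theorem 1.1.** *Assume (2), and either (S) or (C). Let $v\in C^1([0,1])$, with $v(0)=v(1)=0$, satisfy*
$$v\notin\{(a\mu-K\mu'^2)\varphi_1:\ a\in\mathbb R,\ K\ge0\}.$$
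*Then there exist $c,C>0$ such that, for all small $\varepsilon>0$,*
$$\frac{c}{|\log\varepsilon|}\le\tau(\varphi_1+\varepsilon v)\le\frac{C}{|\log\varepsilon|}. \tag{3}$$
*Furthermore, there exist $c',C'>0$ such that, for all small $T>0$,*
$$e^{-C'/T}\le R_T^*\le e^{-c'/T}. \tag{4}$$
*Under (C), estimate (3) also holds for $\tau_*$, provided that $v$ is not of the form $(\ell+a\mu-K\mu'^2)\varphi_1$ with $\ell,a\in\mathbb R$, $K\ge0$.*

The new estimates are the lower bound in (3) and the upper bound in (4). Their proof has two parts. First we show that a control which quickly steers a positive state to the target must keep
$$a(p)=\int_0^Tp(t)\,dt,\qquad K(p)=\int_0^T\Big(\int_0^tp(s)\,ds\Big)^2dt$$
bounded. Then we construct a direction in which the linear effect of the control is exponentially small, so that a quadratic term of size $K(p)$, which has a fixed sign, dominates.

One can take $v\perp\varphi_1$ in Theorem 1.1. Thus, under its hypotheses, there is no $R>0$ for which the time $T_R$ in [1, Theorems 1.2 and 1.3] can be made arbitrarily small.

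We also prove two global results. The first concerns the cone
$$\mathcal P=\{u_0\in X:\ \Lambda^{-1}\varphi_1\le u_0\le\Lambda\varphi_1\text{ for some }\Lambda\ge1\}.$$

**Theorem 1.2.** *Assume (2), and either (S) or (C). For $u_0\in\mathcal P$, one has $\tau(u_0)=0$ if and only if*
$$u_0=e^{a\mu-K\mu'^2}\varphi_1\quad\text{for some }a\in\mathbb R,\ K\ge0.$$
*Under (C), $\tau_*(u_0)=0$ if and only if $u_0$ is a positive multiple of such a function.*

So every state of $\mathcal P$ has to wait, except for a family with two parameters. For a generic state of $X$ the opposite is true.

**Theorem 1.3.** *Assume only (2). Then $\{u_0\in X:\ \tau(u_0)=0\}$ is a dense $G_\delta$ subset of $X$.*

Theorems 1.1 and 1.2 do not cover profiles of constant sign that violate (C); Remark 3.5 gives a partial result for these. In particular they do not cover $\mu=x^2$, for which $F$ is linear. For $q=0$ they do cover $x^2-\beta$ and $x^2-\beta x^4$ for all small $\beta>0$.

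We close with related work. Ball, Marsden and Slemrod [4] ruled out exact controllability of (1) between arbitrary states. Local controllability to the ground state is studied in [1, 6, 17], and to higher eigensolutions in [2]. Duca, Pozzoli and Urbani [13] proved that a heat equation on the circle can be steered to its ground state from any positive $H^3$ state in any time, using five controls, one with constant profile. Theorem 1.2 shows how different the situation can be with one control. The small-time limit in Proposition 2.2 is a variant of [13, Proposition 2.3], which follows Duca and Nersesyan [12].

The closest analogue of (3) that we know is due to Fernández-Cara and Guerrero [15]. They found the same logarithmic law for Burgers' equation with a localized additive control, where the obstruction comes from the uncontrolled part of the domain. Waiting times also arise from sign constraints on the control [18], and for bilinear Schrödinger equations [5].

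Drifts of size $K(p)$ were used by Coron [9], Beauchard and Morancey [7], and Beauchard and Marbach [6] to disprove small-time local controllability. In those works the controls are small and the linearized system misses a direction. Here the controls are arbitrary and the linearized system is null controllable in any time. We know of no earlier lower bound for $\tau$ under (2).

Section 2 gathers the tools. Theorem 1.1 is proved in Section 3 and the global results in Section 4. Examples are given in Section 5.

## 2. Preliminaries

Replacing $q$ by $q-\lambda_1$ and $u$ by $e^{\lambda_1t}u$, we assume in Sections 2–4 that $\lambda_1=0$. Hence $A\ge0$ and $\psi_1\equiv\varphi_1$. By Sturm–Liouville theory, the eigenvalues are simple, $\sqrt{\lambda_k}=k\pi+O(1/k)$, $0<|\varphi_k'(0)|\le Ck$, and $\varphi_1$ is comparable to $x(1-x)$. Note that (2) forces $\mu$ to be nonconstant.

Problem (1) has a unique mild solution, which depends continuously on $u_0$. It belongs to $H^1(0,T;X)\cap L^2(0,T;D(A))$ if $u_0\in H_0^1$. By the comparison principle, for $u_0\ge0$ and $p,\tilde p\in L^2(0,T)$,
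$$0\le u(t;p,u_0)\le e^{\|\mu\|_\infty\|p-\tilde p\|_{L^1}}\,u(t;\tilde p,u_0),\qquad 0\le t\le T. \tag{5}$$
In particular, $u(t;p,\varphi_1)$ lies between two positive multiples of $\varphi_1$.

The spectral facts above and (2) give the hypotheses of [1, Theorem 1.1]. That theorem, with the radius given in its proof, yields the following.

**Proposition 2.1** ([1]). *There exist $C_*,T_*>0$ such that, if $0<T\le T_*$ and $\|u_0-\varphi_1\|<e^{-C_*/T}$, then $u(T;p,u_0)=\varphi_1$ for some $p$ with $\|p\|_{L^2(0,T)}\le1$.*

Set $P(t)=\int_0^tp$, so that $a(p)=P(T)$ and $K(p)=\int_0^TP^2$. The function $z=e^{P\mu}u$ solves
$$z'+Az+PLz=P^2\mu'^2z,\qquad L\varphi:=2\mu'\varphi_x+\mu''\varphi. \tag{6}$$
The operator $L$ is skew-symmetric on $H_0^1$, and $L\varphi_1=-A(\mu\varphi_1)$.

**Proposition 2.2.** *(i) Let $T_n\to0$ and $p_n\in L^2(0,T_n)$, with $a(p_n)\to a$ and $K(p_n)\to K$. If $u_{0,n}\to u_0$ in $X$, then*
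$$u(T_n;p_n,u_{0,n})\to e^{-a\mu+K\mu'^2}u_0\quad\text{in }X.$$

*(ii) If $u_0\in H_0^1$ and $K(p)\le1$, then*
$$\sup_{[0,T]}\|z-\varphi_1\|\le C\big(\|u_0-\varphi_1\|+K(p)+\sqrt{TK(p)}\big).$$

*Proof.* (i) Multiplying (6) by $z$ gives $\|z(t)\|\le e^{\|\mu'\|_\infty^2K(p)}\|u_0\|$. So the linear maps $u(T_n;p_n,\cdot)$ are uniformly bounded, and we may assume $u_{0,n}=u_0\in H_0^1$.

We omit the index $n$. The function $\bar z(t)=\exp(\mu'^2\int_0^tP^2)u_0$ is bounded in $H_0^1$. The difference $w=z-\bar z$ satisfies $w(0)=0$ and
$$\begin{aligned}\tfrac12\tfrac{d}{dt}\|w\|^2&=-\|A^{1/2}w\|^2-\langle A^{1/2}\bar z,A^{1/2}w\rangle-P\langle L\bar z,w\rangle+P^2\|\mu'w\|^2\\&\le C+CP^2\|w\|^2.\end{aligned}$$
Hence $\|w(T)\|^2\le CT$. Since $u(T)=e^{-a(p)\mu}z(T)$, the claim follows.

(ii) For $w=z-\varphi_1$, equation (6) gives
$$\tfrac12\tfrac d{dt}\|w\|^2\le CP^2\|w\|^2+C(|P|+P^2)\|w\|.$$
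We conclude by Gronwall's lemma and the bound $\int_0^T|P|\le\sqrt{TK(p)}$. ∎

**Proposition 2.3.** *The function $\tau$ is upper semicontinuous on $X$, and*
$$\tau(u_0)\le\tau(e^{-a\mu+K\mu'^2}u_0)\qquad\text{for all }u_0\in X,\ a\in\mathbb R,\ K\ge0. \tag{7}$$

*Proof.* Concatenation of controls gives
$$\tau(u_0)\le S+\tau(u(S;p,u_0)). \tag{8}$$
If $\tau(u_0)<T$, then $u(S;p,u_0)=\varphi_1$ for some $S<T$ and some $p$. For $\tilde u_0$ near $u_0$, the state $u(S;p,\tilde u_0)$ is near $\varphi_1$. So $\tau(\tilde u_0)<T$, by (8) and Proposition 2.1. This proves semicontinuity.

Now let $T_n\to0$ and $p_n=P_n'$, where
$$P_n(t)=at/T_n+\sqrt{2K/T_n}\,\sin(\pi t/T_n).$$
Then $a(p_n)=a$ and $K(p_n)\to K$. Inequality (7) follows from (8), Proposition 2.2(i) and semicontinuity. ∎

We also need a spectral inequality of Lebeau–Robbiano type [16]. Let $\Pi_N$ be the orthogonal projection onto $X_N=\operatorname{span}\{\varphi_1,\dots,\varphi_N\}$.

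**Proposition 2.4** ([3]). *For every nonempty open set $\omega\subset(0,1)$ there exists $C>0$ such that $\|g\|\le e^{CN}\|g\|_{L^2(\omega)}$ for all $N\ge1$ and $g\in X_N$.*

In [3] this is proved for the Dirichlet eigenfunctions of $-\rho^{-1}\partial_s^2$, with $\rho$ bounded between two positive constants. To reduce to that case, take $w>0$ on $[0,1]$ with $w''=(q+1)w$ and set $s=\int_0^xw^{-2}$. Then $e_k=\varphi_k/w$ solves $-\partial_s^2e_k=(\lambda_k+1)w^4e_k$.

## 3. Proof of Theorem 1.1

We begin with the bounds on $a(p)$ and $K(p)$. In the next two propositions, $u=u(\cdot\,;p,\varphi_1)$ and $V=-\log u$, so that
$$V_t=V_{xx}-V_x^2+q+p\mu. \tag{9}$$
The first proposition tests (9) against a moving probability density, in the spirit of the Donsker–Varadhan formula [11].

**Proposition 3.1.** *For every $\Lambda\ge1$ there exists $C$ such that, if $T\le1$ and $u(T)\le\Lambda\varphi_1$, then*
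$$\sqrt{K(p)}\le C(1+|a(p)|).$$
*Under (S), one also has $|a(p)|\le C$.*

*Proof.* Fix an open interval $I\Subset(0,1)$ on which $\mu$ is nonconstant. Take $0\le\chi\in C_c^2(0,1)$, positive on $I$, with $\int\chi^2=1$, and set $m=\int\mu\chi^2$. Under (S) we can arrange that $m=0$. Indeed, choose $I$ so that $\mu$ changes sign in it, and replace $\chi$ by a normalized multiple of $e^{s\mu}\chi$, with $s$ given by the intermediate value theorem.

Choose $\sigma\in C_c^\infty(I)$ with $\int\mu\sigma'=1$, and $\theta_0>0$ with $\theta_0|\sigma'|\le\chi^2/2$. Given $\theta\in H^1(0,T)$ with $|\theta|\le\theta_0$, let $\rho=\chi^2+\theta(t)\sigma'$. Then
$$\rho\ge\chi^2/2,\qquad\int\rho=1,\qquad\int\mu\rho=m+\theta,\qquad|\sigma|+|\rho_x|\le C\chi.$$
By (9) and Young's inequality,
$$\begin{aligned}\frac d{dt}\int\rho V&=-\int(\theta'\sigma+\rho_x)V_x-\int\rho V_x^2+\int\rho q+p(m+\theta)\\&\le C(1+\theta'^2)+p(m+\theta).\end{aligned}$$
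Moreover, $\int\rho V\le C$ at time $0$, and $\int\rho V\ge-\log(\Lambda\|\varphi_1\|_\infty)$ at time $T$. Therefore
$$-\int_0^Tp\theta\,dt\le m\,a(p)+C+C\int_0^T\theta'^2dt. \tag{10}$$

If $K(p)>0$, take $\theta(t)=-\theta_0K(p)^{-1/2}\int_t^TP$. Then $|\theta|\le\theta_0$ and $\int_0^T\theta'^2=\theta_0^2$. The left side of (10) equals $\int_0^TP\theta'=\theta_0\sqrt{K(p)}$, which proves the first claim. When $m=0$, the choices $\theta\equiv\pm\theta_0$ prove the second. ∎

Under (C) the bound comes from the shape of the final state, whatever its size. Step 1 below is related to the preservation of log-concavity by the heat flow [8]. Step 2 uses the adjoint method of Evans [14].

**Proposition 3.2.** *Assume (C). For every $\Lambda\ge1$ there exist $T_\Lambda,C>0$ such that, if $T\le T_\Lambda$ and*
$$\gamma\Lambda^{-1}\varphi_1\le u(T)\le\gamma\Lambda\varphi_1\quad\text{for some }\gamma>0, \tag{11}$$
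*then $|a(p)|+K(p)\le C$.*

*Proof.* The quantities $a(p)$ and $K(p)$ are continuous for the $L^1$ norm. So, by (5), we may assume $p\in C_c^\infty(0,T)$ after doubling $\Lambda$. Then $u=\varphi_1$ near $t=0$, and $u$ is smooth on $[0,T]\times[0,1]$. Constants denoted by $C$ do not depend on $p$, $T$ or $\gamma$.

We use $y=\mu(x)$ as the space variable and set $r=V_y$, $W=V_{yy}$. Since $2\mu''=F'(\mu)$, equation (9) becomes
$$V_t=FW+\tfrac12F'r-Fr^2+Q+py. \tag{12}$$
Two differentiations eliminate the control:
$$\begin{aligned}W_t={}&FW_{yy}+(\tfrac52F'-2Fr)W_y-2FW^2-4F'rW\\&+2F''W-F''r^2+\tfrac12F'''r+Q''.\end{aligned} \tag{13}$$

**Step 1: a lower bound for $W$.** We first check that $W\to+\infty$ at both endpoints, uniformly in $t$, for each fixed $p$. The function $u/(x(1-x))$ is smooth and positive on $[0,T]\times[0,1]$. Hence, as $x\to0$,
$$V_x=-x^{-1}+O(1),\qquad V_{xx}=x^{-2}+O(1).$$
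If $\mu'(0)=0$, then $2\mu''(0)=F'(\mu(0))\ne0$, because $F$ is concave, vanishes at $\mu(0)$ and is positive in the interior. So $\mu''/\mu'=j/x+O(1)$ with $j\in\{0,1\}$, and
$$\mu'^2W=V_{xx}-\frac{\mu''}{\mu'}V_x=\frac{1+j}{x^2}+O(1/x).$$
The endpoint $x=1$ is treated in the same way.

In particular, we can fix $M\ge1$, depending only on $q$ and $\mu$, such that $W(0,\cdot)>1-M$. Since $-F''$ has a positive lower bound, (13) and Young's inequality give
$$W_t\ge-C_0(1+W^2)$$
at every interior minimum of $W(t,\cdot)$, where $C_0$ depends only on $F$ and $Q$.

Let $T_0=(1+C_0(1+M^2))^{-1}$ and assume $T\le T_0$. At a first contact point of $W$ with $1-M-t/T_0$ we would have $|W|\le M$ and $W_t\le-1/T_0$, which contradicts the last inequality. Thus
$$W\ge-M\quad\text{for }0\le t\le T. \tag{14}$$

**Step 2: a weighted estimate.** Fix a compact interval $J$ in the interior of $\mu([0,1])$, and put
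$$N=F(W+M)\ge0,\qquad b=2Fr+\tfrac12F'.$$
From (13) we compute
$$\begin{aligned}N_t-(FN_y)_y+(bN)_y={}&-FF''r^2+F(4MF'+\tfrac12F''')r+2F(MF+F'')W\\&-\tfrac12(FF')'(W+M)+FQ''.\end{aligned}$$
The terms in $W^2$ and $rW$ have cancelled. On $J$ we have $|W|\le C(1+N)$, so the right side is at least $\kappa r^2-C(1+N)$ for a fixed $\kappa>0$.

Choose three disjoint compact intervals $J_-,J_0,J_+$, in increasing order, in the interior of $J$. Let $\Phi_*$ be smooth and supported in the interior of $J$, with $0\le\Phi_*\le1$ and $\Phi_*=1$ on $J_\pm$. Let $\Phi$ solve the backward problem
$$\Phi_t+(F\Phi_y)_y+b\Phi_y=0\ \text{ in }(0,T)\times J,\qquad\Phi|_{\partial J}=0,\qquad\Phi(T)=\Phi_*.$$
By the maximum principle $0\le\Phi\le1$, and so the outward derivative of $\Phi$ is nonpositive.

Set $Y(t)=1+\int_JN\Phi\,dy$. When we differentiate $Y$ and integrate by parts, the boundary term $-[FN\Phi_y]_{\partial J}$ is nonnegative. Hence
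$$Y'\ge\kappa\int_Jr^2\Phi-CY.$$
By (11), $|V(T)+\log\gamma|\le C$ on $J$, so that
$$Y(T)=1+M\int_JF\Phi_*+\int_J(V(T)+\log\gamma)(F\Phi_*)''\le C.$$
Integrating backward from $T$, we obtain
$$\sup_{[0,T]}\int_JN\Phi+\int_0^T\!\!\int_Jr^2\Phi\le C. \tag{15}$$

**Step 3: removal of the weight.** For $i\in\{-,0,+\}$, fix a smooth function $g_i\ge0$, supported in $J_i$, with integral $1$. Since $|b|+|b_y|\le C(1+|r|+N)$ on $J$,
$$\Big|\frac d{dt}\int g_\pm\Phi\Big|=\Big|\int\big((bg_\pm)_y-(Fg_\pm')'\big)\Phi\Big|\le C\int_J(1+|r|+N)\Phi.$$
By (15) and the Cauchy–Schwarz inequality, the time integral of the right side is at most $C\sqrt T$. Consequently $\int g_\pm\Phi\ge1/2$ on $[0,T]$, provided that $T\le T_\Lambda$ with $T_\Lambda\le T_0$ small enough.

By (14), for $y\in J_0$ and $y_\pm\in J_\pm$,
$$r(t,y_-)-M|J|\le r(t,y)\le r(t,y_+)+M|J|.$$
We average these inequalities in $y_\pm$ with the weights $g_\pm\Phi$. For $S(t)=\max_{J_0}|r(t,\cdot)|$, this gives $S^2\le C+C\int_Jr^2\Phi$. Therefore
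$$\int_0^TS^2dt\le C. \tag{16}$$

**Step 4: recovery of the control.** Testing (12) against $-g_0'$, we find
$$\frac d{dt}\int g_0r=p+\int\Big((Fg_0')'r-g_0'\big(\tfrac12F'r-Fr^2+Q\big)\Big).$$
The last integral is bounded by $C(1+S^2)$, and $r(0,\cdot)$ is a fixed function. So (16) yields
$$\Big|P(t)-\int g_0\,r(t)\Big|\le C,\qquad0\le t\le T.$$
It follows that $|P|\le C+S$, whence $K(p)\le C$. Finally, $\int g_0\,r(T)=-\int g_0'(V(T)+\log\gamma)$ is bounded, and so is $a(p)=P(T)$. ∎

**Proposition 3.3.** *Assume (S) or (C). Let $T_n\to0$ and $u_{0,n}\to u_0$ in $X$, with $\Lambda^{-1}\varphi_1\le u_{0,n}\le\Lambda\varphi_1$ for a fixed $\Lambda$. Suppose that*
$$u(T_n;p_n,u_{0,n})=\gamma_n\varphi_1,$$
*where $\gamma_n=1$ unless (C) holds. Then, along a subsequence, $(a(p_n),K(p_n),\gamma_n)$ converges to some $(a,K,\gamma)$ with $K\ge0$, $\gamma>0$, and*
$$u_0=\gamma e^{a\mu-K\mu'^2}\varphi_1.$$

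*Proof.* By comparison, $\gamma_n>0$ and
$$\gamma_n\Lambda^{-1}\varphi_1\le u(T_n;p_n,\varphi_1)\le\gamma_n\Lambda\varphi_1.$$
Proposition 3.1 or 3.2 shows that $(a(p_n),K(p_n))$ is bounded. Along a convergent subsequence, Proposition 2.2(i) gives $\gamma_n\varphi_1\to e^{-a\mu+K\mu'^2}u_0$, and this limit is a positive function. ∎

Next we construct directions on which the linearized system has almost no effect. Write $\mu_k=\langle\mu\varphi_1,\varphi_k\rangle$. Let $\mathcal D=\bigcap_jD(A^j)$, the space of functions with rapidly decreasing Fourier coefficients. By (2), the formula
$$\zeta_g=\sum_{k\ge1}\frac{\varphi_k'(0)\langle g,\varphi_k\rangle}{\mu_k}\,\varphi_k$$
defines a linear map from $\mathcal D$ to itself. It commutes with $A$ and $e^{-tA}$, and
$$\langle\mu\varphi_1,\zeta_g\rangle=g'(0). \tag{17}$$
We set
$$Z=\{\zeta_g:\ g\in\mathcal D,\ g=0\text{ near }x=0\}.$$

**Lemma 3.4.** *(i) For each $\zeta\in Z$ there exist $C,\nu>0$ such that*
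$$|\langle L\varphi_1,e^{-tA}\zeta\rangle|\le Ce^{-\nu/t}\qquad\text{for all }t>0.$$

*(ii) A function $w\in H_0^1$ is orthogonal to $Z$ if and only if $w\in\mathbb R\mu\varphi_1$.*

*Proof.* (i) Let $\zeta=\zeta_g$ with $g=0$ on $[0,2d]$, $d>0$. Since $L\varphi_1=-A(\mu\varphi_1)$, identity (17) gives
$$\langle L\varphi_1,e^{-tA}\zeta\rangle=-\partial_x(e^{-tA}Ag)(0).$$
We use Davies' exponential weights [10]. For $\eta(t)=e^{-tA}A^jg$ and $s>0$,
$$\tfrac12\tfrac d{dt}\|e^{-sx}\eta\|^2=-\|A^{1/2}(e^{-sx}\eta)\|^2+s^2\|e^{-sx}\eta\|^2.$$
Since $A^jg$ vanishes on $[0,2d]$, it follows that $\|\eta(t)\|_{L^2(0,d)}\le e^{s^2t-sd}\|A^jg\|$. Taking $s=d/(2t)$ and $j=1,2$, we obtain
$$\|e^{-tA}Ag\|_{H^2(0,d)}\le Ce^{-d^2/(4t)}.$$
This bounds the derivative at $0$.

(ii) By (17), $\mu\varphi_1\perp Z$. Conversely, let $w\in H_0^1$ be orthogonal to $Z$. For every $g\in\mathcal D$, hypothesis (2) gives
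$$|\langle w,\zeta_g\rangle|\le C\sum_kk|\langle w,\varphi_k\rangle|\,k^3|\langle g,\varphi_k\rangle|\le C\|w\|_{H^1}\|g\|_{H^3}.$$
Suppose that $g\in\mathcal D$ and $g'(0)=0$. Since $g(0)=Ag(0)=0$, we also have $g''(0)=0$. Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Then $\chi(x/\delta)g$ belongs to $\mathcal D$ for small $\delta$, and vanishes near $0$. Its difference from $g$ is supported in $[0,2\delta]$ and bounded in $C^3$, so it tends to $0$ in $H^3$ as $\delta\to0$. Hence $\langle w,\zeta_g\rangle=0$.

Choosing $g=\varphi_k/\varphi_k'(0)-\varphi_1/\varphi_1'(0)$, we see that $\langle w,\varphi_k\rangle/\mu_k$ does not depend on $k$. ∎

*Proof of Theorem 1.1.* Proposition 2.1 gives the lower bound in (4). With $T=2C_*/|\log\varepsilon|$, it also gives the upper bound in (3), for both $\tau$ and $\tau_*$.

Under (S), the functions $\mu$ and $\mu'^2$ are linearly independent, since only the first changes sign. Under (C), the functions $1,\mu,\mu'^2$ are linearly independent, since $F$ is not affine.

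**Choice of a direction.** Let $Z_0=Z$ when treating $\tau$, and $Z_0=Z\cap\varphi_1^\perp$ when treating $\tau_*$. By Lemma 3.4(ii), the elements of $H_0^1$ orthogonal to $Z_0$ form $\mathbb R\mu\varphi_1$ in the first case and $\operatorname{span}\{\varphi_1,\mu\varphi_1\}$ in the second. So the functional $\langle\mu'^2\varphi_1,\cdot\rangle$ is nonzero on $Z_0$. By the hypothesis on $v$, the functional $\langle v,\cdot\rangle$ is not a nonpositive multiple of it on $Z_0$. The two functionals are thus either independent or positively proportional, and there exists $\zeta\in Z_0$ with
$$\langle v,\zeta\rangle\ge2,\qquad\langle\mu'^2\varphi_1,\zeta\rangle\ge2. \tag{18}$$

**Smallness of $a(p)$ and $K(p)$.** Suppose that the lower bound in (3) fails. Then there are $\varepsilon_n\to0$, times $T_n$ and controls $p_n$ such that
$$T_n|\log\varepsilon_n|\to0,\qquad u(T_n;p_n,\varphi_1+\varepsilon_nv)=\gamma_n\varphi_1, \tag{19}$$
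with $\gamma_n=1$ in the case of $\tau$. Since $|v|\le C\varphi_1$, Proposition 3.3 applies with $u_0=\varphi_1$ and gives $\log\gamma+a\mu-K\mu'^2=0$. By linear independence, along a subsequence,
$$a(p_n)\to0,\qquad K(p_n)\to0,\qquad\gamma_n\to1.$$

**The drift.** We take $n$ large, omit the index, and write
$$K=K(p),\qquad\delta=\varepsilon+K+\sqrt{TK},\qquad w=z-\varphi_1.$$
Proposition 2.2(ii) gives $\sup_{[0,T]}\|w\|\le C\delta$.

At the final time, $w(T)=(e^h-1)\varphi_1$, where $h=\log\gamma+a(p)\mu$ is uniformly small. Since $h$ lies in a fixed two-dimensional space,
$$\|h\|_\infty\le C\|h\varphi_1\|\le C\|w(T)\|\le C\delta.$$
In both cases $h\varphi_1\perp\zeta$. Hence
$$|\langle w(T),\zeta\rangle|=|\langle(e^h-1-h)\varphi_1,\zeta\rangle|\le C\delta^2. \tag{20}$$

On the other hand, testing (6) against $\eta(t)=e^{-(T-t)A}\zeta$ gives
$$\begin{aligned}\langle w(T),\zeta\rangle={}&\varepsilon\langle v,\eta(0)\rangle+\int_0^TP^2\langle\mu'^2z,\eta\rangle\,dt\\&+\int_0^TP\langle w,L\eta\rangle\,dt-\int_0^TP\langle L\varphi_1,\eta\rangle\,dt.\end{aligned}$$
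As $n\to\infty$, $z(t)\to\varphi_1$ and $\eta(t)\to\zeta$ in $X$, uniformly in $t$. By (18), the first two terms therefore add up to at least $\varepsilon+K$. Since $\eta$ is bounded in $H_0^1$, the third term has modulus at most $C\sqrt{TK}\,\delta\le C\delta^2$. By Lemma 3.4(i), the fourth has modulus at most $Ce^{-\nu/T}\sqrt K$. Together with (20), this gives
$$\varepsilon+K\le C\delta^2+Ce^{-\nu/T}\sqrt K.$$
Now $\delta^2\le2(\varepsilon+K)^2+2TK=o(\varepsilon+K)$, so the first term on the right can be absorbed. We conclude that
$$\varepsilon+K\le Ce^{-2\nu/T}.$$
This contradicts (19), and (3) is proved.

Finally, $v=\mu'^2\varphi_1/\|\mu'^2\varphi_1\|$ satisfies the hypothesis of the theorem, by linear independence. For $\varepsilon=e^{-c/(2T)}$ and $T$ small, (3) gives $\tau(\varphi_1+\varepsilon v)\ge2T$. Thus $R_T^*\le e^{-c/(2T)}$. ∎

**Remark 3.5.** Assume only (2), and suppose that $\mu$ is not of the form $c(x-x_0)^2$ with $c,x_0\in\mathbb R$. Fix any $a_0>0$ and admit only controls with $|\int_0^Tp|\le a_0$. Then the statements of Theorem 1.1 about $\tau$ and $R_T^*$ hold for this class of controls.

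Indeed, the controls of Proposition 2.1 are admissible for small $T$, and Proposition 3.1 supplies the bound on $K(p)$ needed in Proposition 3.3. The only other use of (S) or (C) was the independence of $\mu$ and $\mu'^2$. If $\mu'^2=4c\mu$, then $c\neq0$, and $\mu''=2c$ wherever $\mu\ne0$. By continuity, $\mu''$ takes only the values $2c$ and $0$, so $\mu''\equiv2c$. This forces $\mu=c(x-x_0)^2$.

## 4. Proof of Theorems 1.2 and 1.3

*Proof of Theorem 1.2.* If $u_0=e^{a\mu-K\mu'^2}\varphi_1$ with $K\ge0$, then (7) gives $\tau(u_0)\le\tau(\varphi_1)=0$. By linearity, $\tau_*$ vanishes on all multiples of $u_0$.

Conversely, let $u_0\in\mathcal P$ satisfy $\tau(u_0)=0$, or $\tau_*(u_0)=0$ under (C). Proposition 3.3, with $u_{0,n}=u_0$, gives $u_0=\gamma e^{a\mu-K\mu'^2}\varphi_1$ with $\gamma>0$ and $K\ge0$. In the first case $\gamma=1$. ∎

For Theorem 1.3, we place a small correction in the initial state and use (7) to amplify it.

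*Proof of Theorem 1.3.* **Step 1.** We find $s\in\mathbb R$ such that $h=\mu'^2+s\mu$ has a positive maximum $M$, attained only on a set of measure zero.

If $2|s|\|\mu\|_\infty<\|\mu'\|_\infty^2$, then $M>|s|\|\mu\|_\infty$, and so $\mu'\ne0$ on $\{h=M\}$. At a maximum point in $(0,1)$ we have $h'=\mu'(2\mu''+s)=0$, hence $\mu''=-s/2$. At most countably many level sets of $\mu''$ have positive measure, so a suitable $s$ exists.

**Step 2.** Fix $T>0$. Let $u_0\in X$ vanish on $\{h>M-2\delta\}$ for some $\delta\in(0,M/2)$. By Step 1, such states are dense in $X$. Set $\omega=\{x\in(0,1):h(x)>M-\delta\}$.

By Proposition 2.4, the symmetric operator $G=\Pi_N\mathbf 1_\omega$ on $X_N$ satisfies $G\ge e^{-2CN}$. So, for $\xi\in X_N$, the function $g=\mathbf 1_\omega G^{-1}\xi$ satisfies $\Pi_Ng=\xi$ and $\|g\|\le e^{CN}\|\xi\|$.

For $n\ge1$, apply this with $N=\lceil n^{2/3}\rceil$ and $\xi=\varphi_1-\Pi_N(e^{nh}u_0)$. We obtain $g_n$, vanishing outside $\omega$, with
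$$\|g_n\|\le Ce^{CN+n(M-2\delta)}.$$
Define $u_{0,n}=u_0+e^{-nh}g_n$. Then
$$\|u_{0,n}-u_0\|\le Ce^{CN-n\delta}\to0.$$
Moreover, $e^{nh}u_{0,n}-\varphi_1$ is orthogonal to $X_N$. Since $\lambda_{N+1}\ge cn^{4/3}$,
$$\|e^{-TA}(e^{nh}u_{0,n})-\varphi_1\|\le Ce^{-\lambda_{N+1}T+CN+nM}\to0.$$
By (7), (8) and Proposition 2.1, for large $n$,
$$\tau(u_{0,n})\le\tau(e^{nh}u_{0,n})\le T+\tau\big(e^{-TA}(e^{nh}u_{0,n})\big)<2T.$$

Thus $\{\tau<2T\}$ is dense for every $T>0$, and it is open by Proposition 2.3. Baire's theorem, applied to $\{\tau=0\}=\bigcap_{j\ge1}\{\tau<1/j\}$, gives the result. ∎

## 5. Applications

We return to three of the equations considered in [1].

### 5.1. Heat equation with Dirichlet conditions

Let $q=0$, so that $\varphi_k=\sqrt2\sin k\pi x$. The profile $x^2$ satisfies (2), since
$$\langle x^2\varphi_1,\varphi_1\rangle=\beta_0:=\frac13-\frac1{2\pi^2},\qquad\langle x^2\varphi_1,\varphi_k\rangle=\frac{8(-1)^{k-1}k}{\pi^2(k^2-1)^2}\quad(k\ge2).$$

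**The profile $\mu=x^2-\beta$.** For $0<\beta<1$, $\beta\ne\beta_0$, conditions (2) and (S) hold. Here $4\mu-\mu'^2=-4\beta$, so Theorem 1.2 gives
$$\tau(\gamma\varphi_1)=0\ \text{ for }0<\gamma\le1,\qquad\tau(\gamma\varphi_1)>0\ \text{ for }\gamma>1.$$
By Theorem 1.1 with $v=\varphi_1$, the time $\tau(\gamma\varphi_1)$ is comparable to $1/|\log(\gamma-1)|$ as $\gamma\downarrow1$.

**The profile $\mu=x^2-\beta x^4$.** Three integrations by parts give $\langle x^4\varphi_1,\varphi_k\rangle=O(k^{-3})$, so (2) holds for small $\beta>0$. For $\beta<1/2$, the variable $x^2$ is a smooth function of $\mu$, and hence so is $\mu'^2=4x^2(1-2\beta x^2)^2$. Moreover,
$$F''(\mu)=\frac{2\mu'''}{\mu'}=-\frac{24\beta}{1-2\beta x^2}<0.$$
Thus (C) holds, although $\mu\ge0$.

**The profile $\mu=\cos\alpha x$.** For $0<\alpha<\pi$, condition (C) holds with $F(y)=\alpha^2(1-y^2)$. Condition (2) follows from
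$$\langle\mu\varphi_1,\varphi_k\rangle=\frac{(-1)^k\,4\pi^2k\,\alpha\sin\alpha}{(\alpha^2-(k-1)^2\pi^2)(\alpha^2-(k+1)^2\pi^2)}.$$
For $\alpha<\pi/2$ the profile is strictly positive. Even so, by Theorem 1.2, a state $u_0\in\mathcal P$ can reach the line $\mathbb R\varphi_1$ in arbitrarily small time only when $\log(u_0/\varphi_1)$ is a convex polynomial of degree at most two in $\cos\alpha x$.

### 5.2. An equation with variable diffusion

Consider, with Dirichlet conditions on $(0,1)$,
$$u_t-((1+x)^2u_x)_x+p(t)(x-\beta)u=0.$$
Let $\ell=\log2$ and $\xi=\log(1+x)/\ell$. The unitary change of unknown $\tilde u=\sqrt{\ell(1+x)}\,u$, together with a rescaling of time and of the control, gives (1) with $q=\ell^2/4$ and $\mu(\xi)=2^\xi-1-\beta$. We have
$$\langle2^\xi\varphi_1,\varphi_k\rangle=\frac{4\pi^2\ell k\,(2(-1)^{k-1}-1)}{(\ell^2+(k-1)^2\pi^2)(\ell^2+(k+1)^2\pi^2)}.$$
So (2) holds for every $\beta$ except the single value $\beta_1\in(0,1)$ at which $\langle\mu\varphi_1,\varphi_1\rangle=0$. All three theorems apply when $\beta\in(0,1)\setminus\{\beta_1\}$. For $\beta=0$, the case treated in [1], Theorem 1.3 and Remark 3.5 apply.

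### 5.3. Radial solutions in the three-dimensional ball

The map $u\mapsto\sqrt{4\pi}\,ru$ is unitary from the radial functions in $L^2(B^3)$ onto $X$. It transforms the Dirichlet problem for $u_t-\Delta u+p(t)\mu(r)u=0$ into the equation of Section 5.1. The conclusions obtained there therefore hold for radial data and the profiles $r^2-\beta$, $r^2-\beta r^4$ and $\cos\alpha r$, in the same parameter ranges.

## References

[1] F. Alabau-Boussouira, P. Cannarsa, C. Urbani. Exact controllability to the ground state solution for evolution equations of parabolic type via bilinear control. arXiv:1811.08806.

[2] F. Alabau-Boussouira, P. Cannarsa, C. Urbani. Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control. *NoDEA Nonlinear Differential Equations Appl.* 29, 2022.

[3] G. Alessandrini, L. Escauriaza. Null-controllability of one-dimensional parabolic equations. *ESAIM Control Optim. Calc. Var.* 14:284–293, 2008.

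[4] J. M. Ball, J. E. Marsden, M. Slemrod. Controllability for distributed bilinear systems. *SIAM J. Control Optim.* 20:575–597, 1982.

[5] K. Beauchard, J.-M. Coron, H. Teismann. Minimal time for the bilinear control of Schrödinger equations. *Systems Control Lett.* 71:1–6, 2014.

[6] K. Beauchard, F. Marbach. Unexpected quadratic behaviors for the small-time local null controllability of scalar-input parabolic equations. *J. Math. Pures Appl.* 136:22–91, 2020.

[7] K. Beauchard, M. Morancey. Local controllability of 1D Schrödinger equations with bilinear control and minimal time. *Math. Control Relat. Fields* 4:125–160, 2014.

[8] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22:366–389, 1976.

[9] J.-M. Coron. On the small-time local controllability of a quantum particle in a moving one-dimensional infinite square potential well. *C. R. Math. Acad. Sci. Paris* 342:103–108, 2006.

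[10] E. B. Davies. *Heat Kernels and Spectral Theory.* Cambridge University Press, 1989.

[11] M. D. Donsker, S. R. S. Varadhan. On a variational formula for the principal eigenvalue for operators with maximum principle. *Proc. Natl. Acad. Sci. USA* 72:780–783, 1975.

[12] A. Duca, V. Nersesyan. Bilinear control and growth of Sobolev norms for the nonlinear Schrödinger equation. *J. Eur. Math. Soc.* 27, 2025.

[13] A. Duca, E. Pozzoli, C. Urbani. On the small-time bilinear control of a nonlinear heat equation: global approximate controllability and exact controllability to trajectories. arXiv:2407.10521.

[14] L. C. Evans. Adjoint and compensated compactness methods for Hamilton–Jacobi PDE. *Arch. Ration. Mech. Anal.* 197:1053–1088, 2010.

[15] E. Fernández-Cara, S. Guerrero. Null controllability of the Burgers system with distributed controls. *Systems Control Lett.* 56:366–372, 2007.

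[16] G. Lebeau, L. Robbiano. Contrôle exact de l'équation de la chaleur. *Comm. Partial Differential Equations* 20:335–356, 1995.

[17] F. Marbach. Time-iteration methods for controllability. arXiv:2602.19272.

[18] D. Pighin, E. Zuazua. Controllability under positivity constraints of semilinear heat equations. *Math. Control Relat. Fields* 8:935–964, 2018.
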